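\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\top}
\newcommand{\Od}{\mathrm O(d)}
\newcommand{\df}{\mathrm d_F}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\bG}{\mathbf G}
\newcommand{\bV}{\mathbf V}
\newcommand{\bg}{\mathbf g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gr}{gr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
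\numberwithin{equation}{section}

\begin{document}

\title[Synchronization up to a sharp noise threshold]{Newton-Schulz Clipping Solves Orthogonal Group Synchronization up to a Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares estimator of $n$ elements of $\Od$ from pairwise measurements with Gaussian noise of level $\sigma$. Existing guarantees for computing it require $\sigma\lesssim\sqrt n/d$. We show that for large $d$ the problem has a sharp transition at $\sigma=\frac34\sqrt{n/d}$. Below this level, for $C\log n\le d\le n^c$, the loss grows quadratically, with a dimension-free constant, away from a minimizer that is unique up to a global rotation. After a spectral initialization, an iteration made of matrix products and Newton-Schulz steps converges linearly to this exact minimizer, whose error we obtain in closed form. Above this level the growth constant tends to zero. The algorithm succeeds on a whole interval of noise levels at which the semidefinite relaxation is not tight.
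\end{abstract}

\maketitle

\noindent Keywords: group synchronization, orthogonal group, nonconvex optimization, Newton-Schulz iteration, phase transition

\section{Introduction}
\subsection{Group synchronization}
In orthogonal group synchronization one estimates $Z_1,\dots,Z_n\in\Od$ from
\[
A_{ij}=Z_iZ_j^\T+\sigma W_{ij},\qquad 1\le i\ne j\le n,
\]
where $W_{ji}=W_{ij}^\T$ and the entries of the matrices $W_{ij}$, $i<j$, are independent standard normal variables. Put $A_{ii}=0$ and
\[
\lambda=\frac{\sqrt{n/d}}{\sigma},\qquad Y=\frac{A}{\sigma\sqrt{nd}} .
\]
The least squares estimator $\hat X$ minimizes $\sum_{i\ne j}\|X_iX_j^\T-A_{ij}\|_F^2$. Equivalently, it solves
\begin{equation}\label{eq:ls}
\max_{X\in\Od^n}\ f(X)=\ip{X}{YX}.
\end{equation}

Peng, Han, Chen and Huang \cite{PHCH} attack \eqref{eq:ls} by a Riemannian gradient method, NS-RGS, in which Newton-Schulz steps replace the singular value decomposition. These steps are fast when the matrix being orthogonalized is far from singular, and the analysis in \cite{PHCH} secures this by keeping the noise small. This raises a question. At what noise level do the matrices to be orthogonalized become singular, and can \eqref{eq:ls} be solved exactly up to that level? We show that, once the reaction of each block on itself is subtracted, the level is $\lambda=4/3$, and that the answer is yes.

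\subsection{Related work}
Exact solution of synchronization problems by semidefinite programming (SDP) was studied for phases in \cite{BBS}. Zhong and Boumal \cite{ZB} reached near-optimal noise by a leave-one-out analysis of the generalized power method. Ling \cite{Ling22} extended this to $\Od$, proving tightness of the SDP and convergence to $\hat X$ for
\begin{equation}\label{eq:old}
\lambda\gtrsim\sqrt d+\sqrt{\log n}.
\end{equation}
Under the same condition, \cite{PHCH} proves convergence of NS-RGS to a neighborhood of the ground truth. Other recent work treats the landscape of low-rank factorizations \cite{Ling26}, a single Newton-Schulz step on Stiefel manifolds \cite{SH}, and random initialization for $d=3$ \cite{O3}.

On the statistical side, Gao and Zhang \cite{GZ} found the minimax risk for bounded $d$ and $\lambda\to\infty$. For fixed $d$ and $\lambda$, message passing was proposed in \cite{PWBM} and the Bayes risk was characterized in \cite{YWF}. The spectral threshold is $\lambda=1$; see \cite{Li26} for evidence of hardness below it. Cavity predictions for least squares over $\mathbb Z_2$ and $\mathrm U(1)$ appear in \cite{JMR}. We know of no published result that computes $\hat X$ at bounded $\lambda$.

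Our proof adapts several known ideas. We use Gaussian conditioning for message passing \cite{Bol}, in a nonasymptotic form close to \cite{LW}, and we handle the spectral initialization through an auxiliary linear phase, as in \cite{MV}. Following message passing by local convex optimization is due to Celentano, Fan and Mei \cite{CFM}, and applying the Sudakov-Fernique inequality after message passing is due to Celentano \cite{Cel}. The last two papers concern a free energy for $\mathbb Z_2$.

\subsection{Our contributions}
\begin{itemize}
\item A sharp threshold. Problem \eqref{eq:ls} has bounded condition number for $\lambda>4/3$ and diverging condition number for $\lambda<4/3$ (Theorems \ref{th:main} and \ref{th:converse}).
\item Exact computation up to the threshold. For $C\log n\le d\le n^c$, a Newton-Schulz based method converges linearly to $\hat X$ itself whenever $\lambda>4/3$. This gains a factor of order $\sqrt d$ over \eqref{eq:old}, and includes noise levels where the SDP is not tight (Corollary \ref{cor:sdp}).
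\item Global optimality without a dual certificate. We relax $\Od$ to its convex hull, control the objective by Gaussian comparison, and show by Gaussian isoperimetry that the relaxed solution lies exactly on the group.
\end{itemize}

\subsection{Notations}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\ip\cdot\cdot$ is the trace inner product. A matrix $X\in\R^{nd\times d}$ has blocks $X_i\in\R^{d\times d}$, and maps on $\R^{d\times d}$ act on it blockwise. We write
\[
\|X\|_n=\|X\|_F/\sqrt n,\qquad \df(X,X')=\min_{Q\in\Od}\|X-X'Q\|_F .
\]
The convex hull of $\Od^n$ is $\cK=\{X:\max_i\|X_i\|\le1\}$. If $B=U\Sigma V^\T$ is a singular value decomposition, then $\sgn(B)=UV^\T$ and $\clip(B)=U\min(\Sigma,I)V^\T$. Thus $\clip$ is the Euclidean projection onto $\cK$. The letters $G,G'$ denote independent $d\times d$ matrices with independent $N(0,1/d)$ entries. Constants $c,C$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on $\lambda$.

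\section{Algorithm and interpretation}
\subsection{The Newton-Schulz iteration}
The set $\Od^n$ has $2^n$ components, so small steps along it cannot repair a block with the wrong determinant. We therefore use $\clip$ in place of $\sgn$. It can be computed by Newton-Schulz steps with no assumption on the input.

\begin{lemma}\label{le:ns}
Let $\beta=1+\|B\|_F$, $S_0=\beta^{-1}\left(\begin{smallmatrix}I&B\\B^\T&I\end{smallmatrix}\right)$ and $S_{k+1}=\frac12S_k(3I-S_k^2)$. The upper right block of $\beta S_0S_k$ is within $\beta(2/3)^k$ of $\clip(B)$ in operator norm.
\end{lemma}
\begin{proof}
The odd map $x\mapsto x(3-x^2)/2$ preserves $[0,1]$, and there it sends $1-x$ to $(1-x)^2(1+x/2)\le(1-x)^{3/2}$. So $S_0S_k$ is within $\max_{x\ge0}xe^{-(3/2)^kx}\le(2/3)^k$ of $|S_0|$. The off-diagonal block of a function of $\left(\begin{smallmatrix}0&B\\B^\T&0\end{smallmatrix}\right)$ depends only on the odd part of the function. The odd part of $|x+1|$ is $\max(-1,\min(x,1))$.
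\end{proof}

Expressing a matrix absolute value through the sign function is standard \cite{Hig}, and such clipping formulas are folklore among users of the Muon optimizer.

\subsection{Synchronization with inexact clipping}
For a small constant $\tau>0$ put $F(H)=\clip(H/\tau)$. Then $F(H)=\sgn(H)$ whenever $\sigma_{\min}(H)\ge\tau$. Starting from $m_0=\sqrt{1-\lambda^{-2}}$ and $q_0=1$, let $F_t=F(\lambda m_tI+\sqrt{q_t}\,G)$ and
\begin{equation}\label{eq:se}
m_{t+1}=\frac{\E\tr F_t}{d},\qquad q_{t+1}=\frac{\E\|F_t\|_F^2}{d},\qquad b_t=\frac{\E\ip{G}{F_t}}{d\sqrt{q_t}} .
\end{equation}
These numbers do not depend on the data. In Algorithm \ref{alg}, $\mathcal C$ is any approximation of $\clip$ whose Frobenius error over all $n$ blocks is at most $\bar e$.

\begin{algorithm}
\caption{Synchronization by Newton-Schulz clipping}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $Y$, $\lambda$, $\tau$ and an integer $T$. Set $h=1/(\lambda+4)$, $b=b_{T-1}$, $\kappa=b+\tau$.
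\State \textbf{Spectral initialization:} Let $X^0$ consist of the top $d$ eigenvectors of $Y$, with $(X^0)^\T X^0=nI$. Set $H^0=\lambda X^0$.
\State \textbf{Message passing:} for $0\le t<T$,
\[X^{t+1}=\mathcal C(H^t/\tau),\qquad H^{t+1}=YX^{t+1}-b_tX^t.\]
\State \textbf{Projected gradient updates:} for $t\ge T$,
\[X^{t+1}=\mathcal C\big(X^t+h(Y-\kappa I)X^t\big).\]
\end{algorithmic}
\end{algorithm}

Here is the idea behind the threshold. The term $b_tX^t$ removes the reaction of each block on itself, after which $H_i^t$ behaves like $\mu Z_i+G$. The eigenvalues of $G$ fill the unit disk, so this matrix stays well conditioned exactly when $\mu>1$. In that range its polar factor has correlation $1-1/(4\mu^2)$ with $Z_i$. Consistency requires
\begin{equation}\label{eq:mu}
\mu=\lambda\Big(1-\frac1{4\mu^2}\Big).
\end{equation}
This equation has a solution $\mu>1$, necessarily unique, if and only if $\lambda>4/3$.

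\section{Main results}
Define the growth constant
\[
\gr(Y)=\sup\big\{c\ge0:\ f(\hat X)-f(X)\ge c\,\df(X,\hat X)^2\ \text{ for all }X\in\Od^n\big\}.
\]
If it is positive, $\hat X$ is unique up to a global rotation. Its inverse is a condition number: a solution of \eqref{eq:ls} for other data $Y'$ is within distance $2\sqrt n\|Y-Y'\|_F/\gr(Y)$ of $\hat X$.

\begin{theorem}\label{th:main}
Fix $\lambda>4/3$, so that $\sigma<\frac34\sqrt{n/d}$, and let $\mu>1$ solve \eqref{eq:mu}. There are constants $\tau,\theta,c,C>0$ such that for $C\log n\le d\le n^c$ and any $Z\in\Od^n$, the following hold with probability $1-O(1/n)$.
\begin{enumerate}
\item[(a)] $\gr(Y)\ge c$.
\item[(b)] Algorithm \ref{alg} with $T=\lceil\theta\log n\rceil$ and $\bar e\le1$ satisfies
\[\df(X^{T+t},\hat X)\le(1-c)^t\sqrt n+C\bar e\qquad\text{for all }t\ge0.\]
\item[(c)] As $n\to\infty$,
\[\frac{\df(\hat X,Z)^2}{nd}=\frac1{2\mu^2}+o(1),\qquad \frac{f(\hat X)}{nd}=\mu+\frac3{4\mu}+o(1).\]
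\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:converse}
Fix $0<\lambda<4/3$. If $n,d\to\infty$, at any relative rate, then $\gr(Y)\to0$ in probability.
\end{theorem}

\begin{corollary}\label{cor:sdp}
In the setting of Theorem \ref{th:main}, suppose $4/3<\lambda<27/16$. With probability tending to one, the SDP value $\max\{\ip YS:S\succeq0,\ S_{ii}=I\}$ exceeds $f(\hat X)$ by at least $cnd$.
\end{corollary}

\begin{remark}
After the spectral step, accuracy $\bar e$ needs $O(\log(n/\bar e))$ products with $Y$. By Lemma \ref{le:ns}, each is followed by $O(\log(n/\bar e))$ Newton-Schulz steps per block. As $\lambda\to\infty$ we have $\mu/\lambda\to1$, so (c) agrees with the risk $\sigma^2d(d-1)/(2n)$ per block found in \cite{GZ}.
\end{remark}

\begin{remark}
Theorem \ref{th:converse} shows that the constant $3/4$ is sharp for (a). It concerns conditioning, and does not assert that \eqref{eq:ls} is computationally hard at higher noise.
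\end{remark}

\section{Proofs}
Conjugating $Y$ by $\mathrm{diag}(Z_1,\dots,Z_n)$, we may assume $Z=(I;\dots;I)$.

Except in Section \ref{sec:converse} and Lemma \ref{le:res}, the hypotheses of Theorem \ref{th:main} are in force and $n$ is large. ``With high probability'' means with probability $1-O(n^{-2})$. The symbol $\ep$ denotes a quantity of size at most $d^{O(1)}n^{-1/2}$, which may change from line to line. It absorbs powers of $\log n$. The constants in $C\log n\le d\le n^c$ are chosen last. They make each of the finitely many terms $e^{-c'd}$ below at most $n^{-10}$, and each power of $d$ smaller than the power of $n$ with which it is compared.

\subsection{Global and local geometry}
Lemmas \ref{le:jac} and \ref{le:Phi} define deterministic numbers $\bar\mu$ and $\Phi_*$ with $\bar\mu\to\mu$ and $\Phi_*/d\to\mu+3/(4\mu)$. Put
\[
f_\kappa(X)=\ip X{(Y-\kappa I)X},\qquad r(H)=(Y-bI)F(H)-H,\qquad\varrho=1/\log n .
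\]
On $\Od^n$ the functions $f_\kappa$ and $f$ differ by a constant.

\begin{lemma}\label{le:init}
For suitable $\tau,\theta$ we have $b\to1/(2\mu)$, and there are $\gamma\in(0,1/5]$ and random matrices $H^\circ$, $X^\circ=F(H^\circ)$ such that, with high probability,
\begin{gather*}
\df(X^T,X^\circ)\le n^{1/2-\gamma},\qquad\|r(H^\circ)\|_n\le n^{-\gamma},\\
\|Z^\T X^\circ/n-(\bar\mu/\lambda)I\|_F\le\ep,\qquad f(\hat X)\ge n\Phi_*-n^{1-\gamma},
\end{gather*}
and $\cB_0=\{i:\sigma_{\min}(H_i^\circ)<4\tau\}$ has at most $\ep n$ elements.
\end{lemma}

\begin{lemma}\label{le:global}
With high probability, every $X\in\Od^n$ satisfies
\[f(X)\le n\Phi_*-c\,\df(X,X^\circ)^2+n^{1-\gamma}.\]
\end{lemma}

\begin{lemma}\label{le:local}
With high probability the following holds. Let $\|H-H^\circ\|_n\le\varrho$ and $X=F(H)$. Let $X'\in\cK$ be such that $\|X'-X\|_n\le\varrho$ and $X^\T X'$ is symmetric. Then
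\[f_\kappa(X')\le f_\kappa(X)+2\ip{r(H)}{X'-X}-c\|X'-X\|_F^2.\]
\end{lemma}

These lemmas are proved in Sections \ref{app:init} and \ref{app:geom}.

\subsection{Error contraction and exact feasibility}
\begin{proof}[Proof of Theorem \ref{th:main}]
With high probability $\|Y\|\le\lambda+3$. We take $\tau\le1/4$, so that $h\|Y-\kappa I\|\le1$.

\emph{Step 1: the relaxed problem.} The map $\cP X=\clip(X+h(Y-\kappa I)X)$ is $2$-Lipschitz and commutes with global rotations. For $X\in\cK$, the matrix $N=(X-\cP X)/h+(Y-\kappa I)X$ lies in the normal cone of $\cK$ at $\cP X$. From $\ip N{X-\cP X}\le0$ we get
\begin{equation}\label{eq:ascent}
f_\kappa(\cP X)\ge f_\kappa(X)+\|\cP X-X\|_F^2/h .
\end{equation}
Moreover, $H=\tau\cP X+N$ satisfies $F(H)=\cP X$ and $r(H)=(Y-\kappa I+I/h)(\cP X-X)$. Since $H^\circ-\tau X^\circ$ is normal to $\cK$ at $X^\circ$, we also have $\|\cP X^\circ-X^\circ\|_n\le n^{-\gamma}$.

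Let $\cN=\{X\in\cK:\df(X,X^\circ)\le c_1\varrho\sqrt n\}$ with $c_1$ small. For $X\in\cN$, suitably rotated, the matrix $H=(Y-bI)\cP X-r(H)$ satisfies $\|H-H^\circ\|_n\le\varrho$. Apply Lemma \ref{le:local} with $X'$ optimally aligned to $\cP X$. For all $X,X'\in\cN$ we obtain
\begin{equation}\label{eq:two}
f_\kappa(X')\le f_\kappa(\cP X)+C\|\cP X-X\|_F\,\df(X',\cP X)-c\,\df(X',\cP X)^2 .
\end{equation}
Let $X^*$ maximize $f_\kappa$ on $\cN$. Taking $(X,X')=(X^\circ,X^*)$ gives $\df(X^*,X^\circ)\lesssim n^{1/2-\gamma}$. Hence $\cP X^*\in\cN$, and \eqref{eq:ascent} forces $\cP X^*=X^*$.

Write $\delta(X)=f_\kappa(X^*)-f_\kappa(X)$. Using \eqref{eq:two} first with $X=X^*$ and then with $X'=X^*$, we find on $\cN$ that
\[
\delta(X)\ge c\,\df(X,X^*)^2,\qquad \delta(\cP X)\lesssim\|\cP X-X\|_F^2\lesssim\delta(X)-\delta(\cP X).
\]
Also $\|\cP X-X\|_F\le3\df(X,X^*)$. By induction, if $\df(X,X^*)\le c_2\varrho\sqrt n$ with $c_2$ small, then $\cP^tX\in\cN$ for all $t\ge1$ and
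\[\df(\cP^tX,X^*)\le C(1-c)^t\df(X,X^*).\]
So a fixed number $t_1$ of exact steps halves the distance to $X^*$. Over $t_1$ steps, inexactness adds at most $2^{t_1}\bar e$. This proves (b) with $X^*$ in place of $\hat X$.

\emph{Step 2: $X^*$ lies on the group.} Let $\cG$ be the set of data matrices $Y$ with $\|Y\|\le\lambda+3$ for which some $X^*\in\cK$ has the following properties, where $H^*=(Y-bI)X^*$:
\begin{enumerate}
\item[(i)] $X^*=F(H^*)$, and $\sigma_{\min}(H_i^*)\ge2\tau$ for at least $3n/4$ indices $i$;
\item[(ii)] $\delta(X)\ge c\,\df(X,X^*)^2$ for all $X\in\cK$ with $\df(X,X^*)\le2\varrho^2\sqrt n$;
\item[(iii)] every $X\in\Od^n$ with $f(X)\ge f(\hat X)-n^{3/4}$ has $\df(X,X^*)\le\varrho^2\sqrt n$.
\end{enumerate}
This set is semialgebraic and invariant under permutations of the nodes. By Step 1 and Lemmas \ref{le:init} and \ref{le:global} it has high probability; for (i), note that $\df(H^*,H^\circ)\lesssim n^{1/2-\gamma}$.

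Let $Y_1,Y_2\in\cG$ have witnesses $X^{*1},X^{*2}$, optimally aligned at distance $D$. Suppose $\|Y_1-Y_2\|_F\le u/\sqrt n$ with $u\le1$. The two objectives differ by at most $\sqrt{nd}$ on $\Od^n$, so (iii) gives $D\le2\varrho^2\sqrt n$. Adding the two inequalities (ii),
\[
2cD^2\le\ip{Y_1-Y_2}{X^{*1}(X^{*1})^\T-X^{*2}(X^{*2})^\T}\le2uD .
\]
Taking $u=0$ shows that the witness is unique up to rotation. For a small constant $u$ we get $\|H^{*1}-H^{*2}\|_F\le(\lambda+4)u/c+u<\tau$.

Fix a node $l$. It follows that the sets $\cG\cap\{\sigma_{\min}(H^*_l)\ge2\tau\}$ and $\cG\cap\{\sigma_{\min}(H^*_l)<\tau\}$ are at distance at least $u\sqrt{d/2}$ in the underlying standard Gaussian coordinates. By (i) and exchangeability, the first has probability at least $1/2$. By Gaussian isoperimetry, the second has probability at most $e^{-u^2d/4}$. A union bound over $l$ gives $X^*=\sgn(H^*)\in\Od^n$ with high probability.

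\emph{Step 3: conclusion.} Now (ii) and (iii) give $\df(\hat X,X^*)=0$, which proves (b). Quadratic growth holds within distance $2\varrho^2\sqrt n$ by (ii), and beyond that distance by Lemmas \ref{le:init} and \ref{le:global}. This proves (a). The same lemmas give $f(\hat X)=n\Phi_*+o(n)$ and
\[\df(\hat X,Z)^2=2nd-2\|Z^\T\hat X\|_*=2nd\,(1-\mu/\lambda+o(1)).\]
Together with \eqref{eq:mu}, this proves (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sdp}]
We use the construction of \cite{MS}. Up to $o(1)$ in operator norm, $Y=\frac\lambda nZZ^\T+W$, where $W$ is a GOE matrix with off-diagonal variance $1/(nd)$. For a fixed small $u$, let $\Pi$ project onto its top $\lfloor und\rfloor$ eigenvectors. This projection is uniformly distributed, so $D=\mathrm{diag}(\Pi_{11},\dots,\Pi_{nn})$ satisfies $\|D-uI\|\to0$ in probability. The matrix $D^{-1/2}\Pi D^{-1/2}$ is feasible, and the signal contributes a nonnegative amount to its value. Letting $u\to0$, the SDP value is at least $(2-o(1))nd$. Finally, $\lambda<27/16$ means $\mu<3/2$, and then $\mu+3/(4\mu)<2$.
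\end{proof}

\subsection{Leave-one-out analysis beyond the threshold}\label{sec:converse}
\begin{proof}[Proof of Theorem \ref{th:converse}]
Suppose that for some $c_0>0$ the event $\mathcal E=\{\gr(Y)\ge c_0,\ \|Y\|\le\lambda+3\}$ has probability bounded below along a subsequence. We show that $\lambda\ge4/3$.

Fix a node $l$. Write $f(X',U)=f_{-l}(X')+2\ip{Y_lU}{X'}$, where $U$ is the $l$-th block, $X'$ collects the others, and $Y_l$ is the $l$-th block column without its diagonal block. Let $X^{(l)}$ maximize $f_{-l}$; it is independent of $Y_l$. Rotate $\hat X=(\hat X',\hat U)$ to minimize $D=\|\hat X'-X^{(l)}\|_F$. On $\mathcal E$,
\[
c_0D^2\le f(\hat X)-f(X^{(l)},\hat U)\le2\ip{Y_l\hat U}{\hat X'-X^{(l)}}\le2(\lambda+3)\sqrt d\,D .
\]
So $\hat X'$ belongs to $\mathcal S=\{X'\in\Od^{n-1}:\|X'-X^{(l)}\|_F\le R\sqrt d\}$, where $R=2(\lambda+3)/c_0$. With $H=Y_l^\T X^{(l)}$ we have
\[
\max_{X'\in\mathcal S}f(X',U)=2\ip HU+\mathcal R(Y_lU),\qquad
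\mathcal R(B)=\max_{X'\in\mathcal S}\big[f_{-l}(X')+2\ip B{X'-X^{(l)}}\big].
\]

Condition on the data not involving $l$. The function $\mathcal R$ is $2R\sqrt d$-Lipschitz, so replacing $Y_l$ by its noise part $W_l$ changes it by $O(d/\sqrt n)$. The law of $\mathcal R(W_lU)$ does not depend on $U$, and is subgaussian with variance proxy $4R^2/n$. Take a union bound over a $(1/n)$-net of $\Od$ in operator norm, which has at most $(3n)^{d^2}$ points. With probability $1-o(1)$, the function $U\mapsto\mathcal R(Y_lU)$ is constant up to $o(d)$.

For $X'\in\mathcal S$, the rotation aligning $(X',U)$ with $\hat X$ is within $O(\sqrt{d/n})$ of $I$ in Frobenius norm. Hence on $\mathcal E$, outside an event of probability $o(1)$,
\[
2\ip H{\hat U-U}\ge c_0\|\hat U-U\|_F^2-o(d)\qquad\text{for all }U\in\Od .
\]
Taking $U=\sgn H$ gives $\|\hat U-\sgn H\|_F^2=o(d)$. Next let $U$ be $\sgn H$ with the signs reversed on the $k$ singular pairs whose singular value is at most $c_0/2$. Then $2c_0k\ge4c_0k-o(d)$, so $k=o(d)$.

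Conditionally, $H$ has the law of $L+\sqrt{1-1/n}\,G$, where $L=\frac\lambda n\sum_{j\ne l}X_j^{(l)}$. Moreover $\|L-\hat L\|_F=o(\sqrt d)$, where $\hat L=\lambda Z^\T\hat X/n$. Let $\hat\varpi$ be the empirical law of the singular values of $\hat L$. In the notation of Lemma \ref{le:res}, part (a) of that lemma gives, for each fixed $y>0$,
\[
g_{\hat\varpi}(y)\le4y/c_0^2+o(1),\qquad \ip{\hat L}{\hat X_l}/d=\Theta(\hat\varpi)+o(1).
\]
Both statements are invariant under global rotation, and the errors are bounded. Averaging the second over $l$ gives $\lambda^{-1}\int\ell^2d\hat\varpi=\Theta(\hat\varpi)+o(1)$. By compactness there is a law $\varpi$ on $[0,\lambda]$ with $\lambda^{-1}\int\ell^2d\varpi=\Theta(\varpi)$ and $g_\varpi(y)\le4y/c_0^2$ for all rational $y>0$.

Thus $\omega_\varpi(y)\to0$ as $y\to0$, and \eqref{eq:omega} yields $\int\ell^{-2}d\varpi\le1$. So $x=(\int\ell^2d\varpi)^{1/2}\ge1$. Lemma \ref{le:res}(c) and Jensen's inequality give $x^2/\lambda\le x-1/(4x)$. Therefore $1/\lambda\le1/x-1/(4x^3)\le3/4$.
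\end{proof}

\section{Discussion}
The level $\sigma=\frac34\sqrt{n/d}$ is where the local fields lose their spectral gap, and it is also where least squares stops being well conditioned. Several questions remain. The restriction $d\le n^c$ comes from our uniform law of large numbers and from the number of message passing steps that we control; we do not know whether it is needed. We have not shown that NS-RGS without modification reaches the threshold. We also leave open the case $\lambda=4/3$, the value and complexity of \eqref{eq:ls} for $\lambda<4/3$, and incomplete observation graphs.

\section{Technical lemmas}
We use standard Gaussian tools freely \cite{Ver}. For a law $\varpi$ on a fixed interval $[0,\Lambda]$ and $y>0$, let $\omega=\omega_\varpi(y)$ be the unique positive solution of
\begin{equation}\label{eq:omega}
\frac y\omega+\int\frac{\varpi(d\ell)}{\omega^2+\ell^2}=1 .
\end{equation}
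This is the classical equation for information-plus-noise matrices \cite{DS}. Put
\[
g_\varpi(y)=\omega-y=\int\frac{\omega\,\varpi(d\ell)}{\omega^2+\ell^2},\qquad
\Theta(\varpi)=\frac2\pi\int_0^\infty\!\!\int\frac{\ell^2\,\varpi(d\ell)}{\omega^2+\ell^2}\,dy .
\]
These are weakly continuous in $\varpi$, and $g^2\le g\omega\le1$.

\begin{lemma}\label{le:res}
Let $\|L\|\le\Lambda$, let $\varpi$ be the empirical law of its singular values $\ell_a$, and let $H=L+G$. As $d\to\infty$, the following hold uniformly in $L$.
\begin{enumerate}
\item[(a)] In probability, $\frac1d\sum_a\frac y{\sigma_a(H)^2+y^2}-g_\varpi(y)\to0$ and $\frac1d\ip L{\sgn H}-\Theta(\varpi)\to0$.
\item[(b)] If $L=\mathrm{diag}(\ell_1,\dots,\ell_d)$ and $\ell_a$ is bounded away from zero, then
\[\E(\sgn H)_{aa}=\frac2\pi\int_0^\infty\frac{\ell_a\,dy}{\omega^2+\ell_a^2}+o(1).\]
\item[(c)] For any law with $\int\ell^{-2}d\varpi\le1$, we have $\Theta(\varpi)=\int\ell\,d\varpi-\frac12\iint\frac{\varpi(d\ell)\varpi(d\ell')}{\ell+\ell'}$.
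\end{enumerate}
\end{lemma}
\begin{proof}
We may take $L$ diagonal. Let $R_y=(y^2I+H^\T H)^{-1}$, $u_a=\E(HR_y)_{aa}$, $v_a=y\E(R_y)_{aa}$ and $w=y+\frac1d\sum_av_a$. For fixed $y$, the quantities $\frac1d\tr R_y$ and $\frac1d\ip L{HR_y}$ concentrate, being Lipschitz functions of $G$. Gaussian integration by parts gives
\[
\E(G^\T HR_y)_{aa}=(w-y)v_a+o(1),\qquad y\,\E(GR_y)_{aa}=-(w-y)u_a+o(1).
\]
Insert these into $H^\T HR_y=I-y^2R_y$ and $HR_y=LR_y+GR_y$. We get $\ell_au_a+wv_a=1+o(1)$ and $wu_a=\ell_av_a+o(1)$. Hence $(u_a,v_a)=(\ell_a,w)/(w^2+\ell_a^2)+o(1)$. Averaging over $a$ shows that $w=\omega+o(1)$.

Now use $\sgn H=\frac2\pi\int_0^\infty HR_y\,dy$. The part $y>y_1$ has norm at most $\|H\|/y_1$. The part $y<y_0$ is a matrix $B$ with $B^\T B\preceq y_0^2R_{y_0}$, because $\frac2\pi\arctan(y_0/s)\le y_0(s^2+y_0^2)^{-1/2}$. Its contribution is $O(\sqrt{y_0})+o(1)$, in (a) because $g\le1$, and in (b) because $v_a\le1/(2\ell_a)+o(1)$. This proves (a) and (b).

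In (c), $y\mapsto\omega$ is a bijection of $(0,\infty)$ and $g$ vanishes at both ends. Integrating by parts,
\[
\Theta=\frac2\pi\int(1-\omega g)(d\omega-dg)=\int\ell\,d\varpi-\frac1\pi\int_0^\infty g^2d\omega .
\]
We conclude by the first of the elementary identities
\begin{equation}\label{eq:kernel}
\frac1{s+s'}=\frac2\pi\int_0^\infty\frac{y^2\,dy}{(s^2+y^2)(s'^2+y^2)}=\frac2\pi\int_0^\infty\frac{ss'\,dy}{(s^2+y^2)(s'^2+y^2)} .\qedhere
\end{equation}
\end{proof}

Let $a(\ell)=\Theta(\delta_\ell)/\ell=\lim_d\frac1d\E\tr\sgn(\ell I+G)$. This function is continuous, and it is nondecreasing because it is a limit of derivatives of convex functions. The ratio $a(\ell)/\ell=\frac2\pi\int(1-y/\omega)\,dy$ is strictly decreasing, since $\omega$ decreases in $\ell$. For $\ell\ge1$ we have $a(\ell)=1-1/(4\ell^2)$. So $\mu$ is the only positive solution of $\ell=\lambda a(\ell)$.

\begin{lemma}\label{le:at}
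There is $s_0>0$ with $\PP(\sigma_{\min}(\mu I+G)<s_0)\le e^{-cd}$. The limiting singular value law $\nu$ of $\mu I+G$ satisfies
\[
\iint\frac{\nu(ds)\nu(ds')}{s+s'}=\frac1{2\mu},\qquad
\rho:=2\iint\frac{\nu(ds)\nu(ds')}{(s+s')^2}\le\frac{4\sqrt3}\pi-\frac43<\frac78 .
\]
\end{lemma}
\begin{proof}
Bai and Yin \cite{BY} proved that $\limsup_d\|G^k\|\le k+1$ almost surely for each $k$. Choose $k$ with $\mu^k>k+2$. A Neumann series then bounds $\|(\mu I+G)^{-1}\|$ with probability tending to one, and Gaussian concentration of $\sigma_{\min}$ gives the first claim. By \eqref{eq:kernel}, the first integral is $\frac2\pi\int g^2(d\omega-dg)=1/(2\mu)$, where $g=\omega/(\omega^2+\mu^2)$.

For the second, let $P_s(\zeta)=(\zeta-s)(\zeta^2-\mu^2)+\zeta$, so that \eqref{eq:omega} reads $P_{iy}(i\omega)=0$. For $s>0$ this cubic has a root $-\xi\in(-\mu,0)$, where $s+\xi=\xi/(\mu^2-\xi^2)$ and $\xi$ increases with $s$. The other roots $\zeta_1,\zeta_2$ have sum $s+\xi$ and product $\mu^2s/\xi$, so their real parts are positive. By analytic continuation and Stieltjes inversion, $\nu$ has density at most $\frac2\pi v(s)$, where $v=|\mathrm{Im}\,\zeta_1|$. In terms of $x=\mu^2-\xi^2\in(0,1)$,
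\[v^2=\big(x-\mu^2(2x-1)^2\big)_+/(4x^2).\]

Extend $g$ to an odd function of $y$. By \eqref{eq:kernel}, $\int\frac{\nu(ds')}{s+s'}=\frac1\pi\int_\R\frac{g\,dy}{y+is}$. As a rational function of $\omega$, $y+is$ has zeros $-i\zeta_1,-i\zeta_2,i\xi$ and poles $\pm i\mu$. Also $\frac1\pi\int_\R\frac{g\,d\omega}{\omega\pm i\zeta}=\frac1{\mu+\zeta}$ when $\mathrm{Re}\,\zeta>0$. Therefore
\[
\int\frac{\nu(ds')}{s+s'}=\frac1{\mu+\zeta_1}+\frac1{\mu+\zeta_2}+\frac1{\mu+\xi}-\frac1\mu=2(\mu-\xi).
\]
The last step uses $\frac1{\mu+\zeta_1}+\frac1{\mu+\zeta_2}+\frac1{\mu-\xi}=-P_s'(-\mu)/P_s(-\mu)=2(\mu+s)+\frac1\mu$. Differentiating in $s$ and integrating against $\nu$,
\[
\rho=4\int\xi'\,d\nu\le\frac8\pi\int v\,d\xi=\frac2\pi\int_0^1\sqrt{\frac{(x-\mu^2(2x-1)^2)_+}{\mu^2-x}}\,\frac{dx}x .
\]
The integrand decreases in $\mu$. At $\mu=1$ the right side is $\frac2\pi\int_{1/4}^1\sqrt{4x-1}\,\frac{dx}x=\frac{4\sqrt3}\pi-\frac43$.
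\end{proof}

From now on $\tau\le s_0/10$. The map $F$ is $\tau^{-1}$-Lipschitz and is the gradient of
\[\phi(H)=\max_{\|X\|\le1}\big[\ip HX-\tfrac\tau2\|X\|_F^2\big].\]
Let $J(H)$ be the derivative of $F$. If $H=U\mathrm{diag}(s_a)V^\T$ and $\sigma_{\min}(H)>\tau$, then $\phi(H)=\|H\|_*-\tau d/2$ and
\begin{equation}\label{eq:J}
\big(U^\T J(H)[E]\,V\big)_{ab}=\frac{(U^\T EV)_{ab}-(U^\T EV)_{ba}}{s_a+s_b}.
\end{equation}
If $H,H'$ both have least singular value at least $s>\tau$, then $\|J(H)-J(H')\|\lesssim s^{-2}\|H-H'\|$, where $J$ acts on $(\R^{d\times d},\|\cdot\|_F)$. This follows by writing $\sgn$ as an integral of resolvents of $\left(\begin{smallmatrix}0&H\\H^\T&0\end{smallmatrix}\right)$ and using the resolvent identity.

\begin{lemma}\label{le:jac}
Let $a_d(\ell)=\frac1d\E\tr F(\ell I+G)$. There is $\delta_1\in(0,s_0/2)$, independent of $\tau$, such that $0\le\lambda a_d'\le3/4$ on $[\mu-\delta_1,\mu+\delta_1]$, and $\lambda a_d$ has a fixed point $\bar\mu\to\mu$ there. Let $H=\bar\mu I+G$, $J=J(H)$, $\bar b=d^{-2}\E\tr J$ and $\bar\rho=d^{-2}\E\tr J^2$. Then $\bar b\to1/(2\mu)$, $\bar\rho\le7/8$, and:
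\begin{enumerate}
\item[(a)] $\E\ip{G'B}{J[G'B]}=\bar b\|B\|_F^2$ and $\E\|J[G'B]\|_F^2=\E\|J[G']B\|_F^2=\bar\rho\|B\|_F^2$ for all $B$;
\item[(b)] $\lambda\E\ip L{J[L]}\le\frac34\|L_{\rm sym}\|_F^2+\|L_{\rm skew}\|_F^2$ for all $L$;
\item[(c)] $\E\ip{F(H)\Omega}{J[\Omega]}\ge c\|\Omega\|_F^2$ for all skew-symmetric $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Near $\mu$ we have $a_d\to a$, and the $a_d'$ are uniformly Lipschitz up to $o(1)$. So $a_d'\to a'$ uniformly near $\mu$. Since $\lambda a'(\mu)=2/(4\mu^2-1)<2/3$, the first assertions follow. By \eqref{eq:J}, the nonzero eigenvalues of $J$ are $2/(s_a+s_b)$ for $a<b$, outside an event of probability $e^{-cd}$. Lemma \ref{le:at} then gives $\bar b\to1/(2\mu)$ and $\bar\rho\to\rho$.

The law of $H$ is invariant under conjugation by $\Od$. Each expectation in (a) is therefore an invariant linear function of $B^\T B$ or $BB^\T$, hence a multiple of the trace. Taking $B=I$ identifies the multiple.

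By the same invariance, $\E J$ acts by scalars $\chi_0,\chi_1,\chi_2$ on multiples of $I$, traceless symmetric matrices and skew matrices. Here $\chi_0=a_d'(\bar\mu)$. Differentiating $\E F(\bar\mu Q+G)=a_d(\bar\mu)Q$ in $Q\in\Od$ gives $\chi_2=1/\lambda$. Taking the trace gives $\chi_1+\chi_2=2\bar b+o(1)$, so $\lambda\chi_1\to\lambda/\mu-1<1/3$. This proves (b).

The form in (c) equals $\chi_3\|\Omega\|_F^2$ for a scalar $\chi_3$. Summing over the basis $V(e_ae_b^\T-e_be_a^\T)V^\T/\sqrt2$ gives
\[
\chi_3=\frac2{d^2}\,\E\Big[\sum_{a\ne b}\frac{(U^\T V)_{aa}}{s_a+s_b};\ \sigma_{\min}(H)>\tau\Big]+o(1)
\ \longrightarrow\ \frac4\pi\int_0^\infty\frac\mu{\omega^2+\mu^2}\int\frac{s\,\nu(ds)}{s^2+y^2}\,dy>0 .
\]
We used the second identity in \eqref{eq:kernel} and the limit of $\frac1d\tr HR_y$ from the proof of Lemma \ref{le:res}.
\end{proof}

\begin{lemma}\label{le:Psi}
For $\|S\|\le1$ let $G_S=GS+G'(I-S^\T S)^{1/2}$ and $\Psi(S)=\E\,F(\bar\mu I+G)^\T F(\bar\mu I+G_S)$. Then
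\begin{gather}
\|\Psi(S)-I\|_F\le\tfrac78\|S-I\|_F+n^{-1},\label{eq:Psi1}\\
\big(\E\|F(\bar\mu I+G)-F(\bar\mu I+G_S)\|_F^2\big)^{1/2}\le\big(\tfrac74\tr(I-S)\big)^{1/2}+\tfrac2\tau\|S-I\|_F.\label{eq:Psi2}
\end{gather}
\end{lemma}
\begin{proof}
Let $S_u=I-u(I-S)$ and $J_u=J(\bar\mu I+G_{S_u})$, and let $G''$ be a further independent copy of $G$. Gaussian interpolation gives, for every $B$,
\[
\ip B{\Psi(I)-\Psi(S)}=\int_0^1\E\ip{J_0[G'']B}{J_u[G''(I-S)]}\,du .
\]
By Cauchy-Schwarz and Lemma \ref{le:jac}(a), this is at most $\bar\rho\|B\|_F\|I-S\|_F$. Since $\|\Psi(I)-I\|_F\le n^{-1}$, we get \eqref{eq:Psi1}.

If $S\succeq0$ and $B=I$, the integrand equals $\E\ip{J_0[G''(I-S)^{1/2}]}{J_u[G''(I-S)^{1/2}]}$, which is at most $\bar\rho\tr(I-S)$. This gives \eqref{eq:Psi2} without its last term. In general write $S=QS_1$ with $Q\in\Od$ and $S_1\succeq0$, and apply that case to the pair $(GQ,G_S)$. We have $\tr S_1\ge\tr S$, and replacing $GQ$ by $G$ costs at most $\tau^{-1}\|Q-I\|_F\le2\tau^{-1}\|S-I\|_F$.
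\end{proof}

\begin{lemma}\label{le:Phi}
Let $\Phi(L)=2\E\|L+G\|_*-\|L\|_F^2/\lambda$ and $\Phi_*=\Phi(\bar\mu I)$. Then $\Phi_*=d(\bar\mu^2/\lambda+2\bar b)+O(n^{-1})$, and
\[\Phi(L)\le\Phi_*-c\|L-\bar\mu I\|_F^2+n^{-1}\qquad\text{for }0\preceq L\preceq\lambda I.\]
\end{lemma}
\begin{proof}
The value of $\Phi_*$ follows from $\E\ip G{F(\bar\mu I+G)}=d\bar b$. For the inequality we may take $L=\mathrm{diag}(\ell_a)$.

First suppose $\|L-\mu I\|\le\delta_2$, with $\delta_2$ a small constant. Up to an additive constant and an error $n^{-2}$, $\Phi$ equals $2\E\phi(L+G)-\|L\|_F^2/\lambda$. This function is stationary at $\bar\mu I$. By Lemma \ref{le:jac}(b) and the Lipschitz bound on $J$, its Hessian on symmetric matrices is at most $-1/(4\lambda)$. The inequality follows in this case.

For general $L$, with empirical law $\varpi$, define
\[p_\varpi(x)=\frac2\pi\int_0^\infty\log\Big(1+\frac x{\omega_\varpi(y)^2}\Big)dy-\frac x\lambda,\qquad 0\le x\le\lambda^2 .\]
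Since $y\le\omega\le y+1$, these functions are uniformly strongly concave and depend continuously on $\varpi$. By Lemma \ref{le:res}(b), replacing one entry $\ell_a$ by $\ell$ changes $\Phi$ by
\begin{equation}\label{eq:move}
p_\varpi(\ell^2)-p_\varpi(\ell_a^2)+o(1).
\end{equation}
Entries near zero cause no difficulty, since both sides are uniformly Lipschitz in $\ell$.

Suppose $\Phi(L)\ge\max\Phi-o(d)$. Then all but $o(d)$ of the $\ell_a^2$ are within $o(1)$ of the maximizer of $p_\varpi$. Otherwise, moving a small fixed fraction of them there, one at a time, would gain order $d$ by \eqref{eq:move}. So every limit of $\varpi$ is a point mass $\delta_\ell$. Now $\Phi/d$ is Lipschitz for $\|\cdot\|_F/\sqrt d$, and $(\Phi(\ell I)-\Phi(0))/d\to2\int_0^\ell(a(x)-x/\lambda)\,dx$. This limit is maximal only at $\mu$, so $\ell=\mu$.

Consequently, for any fixed $\delta>0$, either $\|L-\mu I\|_F^2\le\delta d$ or $\Phi(L)\le\max\Phi-c_\delta d$. Take $\delta$ small. In the first case $p_\varpi$ is uniformly close to $p_{\delta_\mu}$, whose maximizer is $\mu^2$. Reset to $\mu$, one at a time, the entries with $|\ell_a-\mu|>\delta_2$. Each reset gains at least a constant by \eqref{eq:move}, and lowers $\|L-\bar\mu I\|_F^2$ by at most $\lambda^2$. We end in the case already treated, so the inequality holds. In particular $\max\Phi\le\Phi_*+n^{-1}$, which also settles the second case.
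\end{proof}

\section{Appendix A: Proof of Lemma \ref{le:init}}\label{app:init}
\subsection{A Gaussian representation}
Let $k=O(\log n)$, and let $G_0,\dots,G_k\in\R^{nd\times d}$ have independent $N(0,1/d)$ entries. Let $V_0=Z,V_1,\dots,V_k$ satisfy $V_j^\T V_l=n\delta_{jl}I$, with $V_j$ a function of $G_0,\dots,G_{j-1}$. Let $\Pi_j$ project onto the orthogonal complement of $V_0,\dots,V_j$. Take further independent GOE matrices $W'$ of size $nd$ and $D_j$ of size $d$, all with off-diagonal variance $1/(nd)$. Then
\[
W=\frac1n\sum_{j\le k}\big(\Pi_jG_jV_j^\T+V_jG_j^\T\Pi_j+V_jD_jV_j^\T\big)+\Pi_kW'\Pi_k
\]
is a GOE matrix. Indeed, by orthogonal invariance and backward induction, given $G_0,\dots,G_{j-1}$, the terms from index $j$ onward form a GOE matrix on the range of $\Pi_{j-1}$.

We realize $Y$ as $\frac\lambda nZZ^\T+W$ with its diagonal blocks deleted. Put $\bG=[G_0,\dots,G_k]$, $\bV=[V_0,\dots,V_k]$ and $\Gamma=\bG\bV^\T/n$. Since $\Pi_j$ is independent of $G_j$, with high probability $\|(I-\Pi_j)G_j\|_F\le d^{O(1)}$ for all $j$, and
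\begin{equation}\label{eq:dec}
\big\|Y-\tfrac\lambda nZZ^\T-\Gamma-\Gamma^\T-\Pi_kW'\Pi_k\big\|\le\ep .
\end{equation}

The block rows $\bg_1,\dots,\bg_n$ of $\bG$ are independent copies of a matrix $\bg$. Let $\psi_z$ be functions indexed by a set of radius and dimension $d^{O(1)}$. Suppose their size and their Lipschitz constant in $z$ are at most $d^{O(1)}(1+\|\bg\|_F^2)$. Bernstein's inequality on a $(1/n)$-net gives, with high probability,
\begin{equation}\label{eq:lln}
\sup_z\Big|\frac1n\sum_i\psi_z(\bg_i)-\E\psi_z(\bg)\Big|\le\ep .
\end{equation}
We use this for finitely many families. By uniformity, $z$ may depend on $\bG$; expectations are always taken with $z$ frozen. In particular, $\bG^\T\bG/n=I+O(\ep)$ and $\bG^\T Z/n=O(\ep)$. Here and below, errors are measured in $\|\cdot\|_n$ for matrices with $nd$ rows, and in $\|\cdot\|_F$ otherwise.

\subsection{The scalar recursion}
Let $x_t=\lambda m_t/\sqrt{q_t}$. Since $g\le1$, the fraction of singular values of $xI+G$ below $y$ is at most $2y+o(1)$. So $q_{t+1}=1-O(\tau)+o(1)$ and $x_{t+1}=\lambda a(x_t)+O(\tau)+o(1)$. By the properties of $a$, iterating $\lambda a$ from $x_0>0$ converges to $\mu$. We can therefore fix $t_0$, and then $\tau$, so that $|x_{t_0}-\mu|\le\delta_1/2$ and $q_t\ge1/2$ throughout.

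From then on, Lemma \ref{le:at} gives $q_{t+1}=1-O(n^{-10})$ and $x_{t+1}=\lambda a_d(x_t)+O(n^{-10})$. By Lemma \ref{le:jac},
\begin{equation}\label{eq:scalars}
|\lambda m_t-\bar\mu|+|q_t-1|+|b_t-\bar b|\lesssim(3/4)^t+n^{-10}.
\end{equation}

\subsection{Spectral initialization}
Let $K=\lceil\log n/\log\lambda\rceil$ and $k=K+T$. Define, for $j<K$ and $t<T$,
\begin{gather*}
u^0=Z,\qquad u^{j+1}=Z+\Gamma u^j/\lambda,\qquad\tilde X^0=m_0u^K,\\
\tilde H^t=\lambda m_tZ+\Gamma\tilde X^t,\qquad\tilde X^{t+1}=F(\tilde H^t),
\end{gather*}
and define $\tilde H^T$ by the same formula. Choose the $V_j$ by Gram-Schmidt, so that the $j$-th member of $u^0,\dots,u^K,\tilde X^1,\dots,\tilde X^T$ lies in the column span of $V_0,\dots,V_j$. Applying $\Gamma$ to that member involves only $G_0,\dots,G_j$, so the definition is not circular.

Since $\|\Gamma\|\le1+\ep$, the linear recursion contracts, and $u=u^K$ satisfies $u=Z+\Gamma u/\lambda+O(\ep)$. Up to $O(\ep)$, it follows that
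\[Z^\T u/n=I,\qquad\Gamma^\T u=u/\lambda,\qquad u^\T u/n=I+u^\T u/(n\lambda^2).\]
Thus $(\tilde X^0)^\T\tilde X^0/n=I+O(\ep)$ and $\tilde H^0=\lambda\tilde X^0+O(\ep)$. By \eqref{eq:dec}, $Y\tilde X^0=(\lambda+\lambda^{-1})\tilde X^0+O(\ep)$. All eigenvalues of $Y$ after the $d$-th are at most $\|W\|+\ep\le2+o(1)$, while $\lambda+\lambda^{-1}>2$. Hence $X^0Q=\tilde X^0+O(\ep)$ for some $Q\in\Od$.

\subsection{Message passing}
Write $\tilde X^t=\bV\alpha_t$, so that $\Gamma\tilde X^t=\bG\alpha_t$. Let $\hat\alpha_t$ be the isometric polar factor of $\alpha_t$, and let $e_t=\ep+\|\alpha_t^\T\alpha_t-q_tI\|_F$. Then
\[\tilde X^{t+1}=F(\lambda m_tZ+\sqrt{q_t}\,\bG\hat\alpha_t)+O(e_t).\]
By conjugation invariance, $\E F_t$, $\E F_t^\T F_t$ and $\E G^\T F_t$ are multiples of $I$. So \eqref{eq:lln} and \eqref{eq:se} give
\[
e_{t+1}\lesssim e_t,\qquad Z^\T\tilde X^{t+1}/n=m_{t+1}I+O(e_t),\qquad\bG^\T\tilde X^{t+1}/n=b_t\alpha_t+O(e_t).
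\]
The constants are dimension-free because $\|\bG\|\lesssim\sqrt n$ and $\|X\|\le\sqrt n$ on $\cK$. By \eqref{eq:dec},
\begin{equation}\label{eq:amp}
Y\tilde X^{t+1}-b_t\tilde X^t=\tilde H^{t+1}+O(e_t).
\end{equation}
This is the recursion of Algorithm \ref{alg}, whose maps are Lipschitz and whose own error per step is at most $n^{-1/2}$. So $e_t$ and $\|X^tQ-\tilde X^t\|_n$ are at most $C^{t+1}\ep$. Choose $\theta$ so that this is at most $n^{-1/3}$ for $t\le T$.

Let $S_t=\hat\alpha_t^\T\hat\alpha_{t+1}$. The pair $(\bg\hat\alpha_t,\bg\hat\alpha_{t+1})$ has the law of $(G,G_{S_t})$. By \eqref{eq:lln} and \eqref{eq:scalars},
\[S_{t+1}=\Psi(S_t)+O\big(\sqrt d\,(3/4)^t+n^{-1/3}\big).\]
By \eqref{eq:Psi1}, $\|S_{T-1}-I\|_F\le n^{-c}$. Hence $\|\tilde X^T-\tilde X^{T-1}\|_n$ and $\|\tilde H^T-\tilde H^{T-1}\|_n$ are also bounded by a negative power of $n$.

Set $\alpha^\circ=\hat\alpha_{T-1}$ and $H^\circ=\bar\mu Z+\bG\alpha^\circ$. Using \eqref{eq:scalars} and \eqref{eq:amp}, for a small $\gamma>0$ we obtain
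\begin{equation}\label{eq:ref}
\|X^TQ-X^\circ\|_n+\|X^\circ-\bV\alpha^\circ\|_n+\|r(H^\circ)\|_n+|b-\bar b|\le n^{-2\gamma}.
\end{equation}
The claim on $Z^\T X^\circ$ follows from \eqref{eq:lln}. So does the claim on $\cB_0$, using a Lipschitz cutoff of $\sigma_{\min}$ and Lemma \ref{le:at}. Finally,
\[
f(X^\circ)/n=\ip{X^\circ}{H^\circ+bX^\circ+r(H^\circ)}/n=d(\bar\mu^2/\lambda+2\bar b)+O(dn^{-2\gamma}+\ep).
\]
Replacing the blocks in $\cB_0$ by $I$ gives a point of $\Od^n$, and changes $f/n$ by $O(d\sqrt\ep)$. This proves the lower bound on $f(\hat X)$. \qed

\section{Appendix B: Proofs of Lemmas \ref{le:global} and \ref{le:local}}\label{app:geom}
\subsection{A comparison inequality}
Let $G_*$ be one more independent copy of $G_0$, and let $\hat\bG=[\bG,G_*]$. The bound \eqref{eq:lln} applies to $\hat\bG$ as well. Pad $\alpha^\circ$ with zeros, and define
\[
\alpha(X)=\begin{pmatrix}\bV^\T X/n\\(X^\T\Pi_kX/n)^{1/2}\end{pmatrix},\qquad L(X)=\frac\lambda nZ^\T X,
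\]
\[
\mathcal A(X)=\frac2n\ip{ZL(X)+\hat\bG\alpha(X)}X-\frac1\lambda\|L(X)\|_F^2 .
\]
Note that $\alpha(X)^\T\alpha(X)=X^\T X/n$.

\begin{lemma}\label{le:sf}
Let $\mathcal T\subset\{\|X\|_n\le\sqrt d\}$ be a compact set and $p$ a continuous function, both determined by $\bG$. With high probability,
\[\max_{\mathcal T}\,(f/n-p)\le\max_{\mathcal T}\,(\mathcal A-p)+\ep .\]
\end{lemma}
\begin{proof}
Condition on $\bG$. Put $D=\Pi_kX$ and $B=D(D^\T D)^{1/2}$, so that $(BB^\T)^{1/2}=DD^\T$. The Araki-Yamagami inequality \cite{AY} states that
\[\|(BB^\T)^{1/2}-(B'B'^\T)^{1/2}\|_F\le\sqrt2\,\|B-B'\|_F.\]
So the Gaussian process $\ip{W'}{DD^\T}$ has smaller increments than $\frac2{\sqrt n}\ip{G_*}B$. By the Sudakov-Fernique inequality, their expected maxima are ordered in the same way after adding any common drift. After division by $n$, both maxima are within $\ep$ of their means with high probability. Replacing $B$ by $X(D^\T D)^{1/2}$ costs a further $\ep$, as $\|(I-\Pi_k)G_*\|_F\le d^{O(1)}$. Now apply \eqref{eq:dec}.
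\end{proof}

\subsection{Proof of Lemma \ref{le:global}}
By rotation it suffices to consider $\mathcal T=\{X\in\Od^n:L(X)\succeq0\}$. For $X\in\mathcal T$, the matrix $\alpha=\alpha(X)$ is an isometry and $L=L(X)\preceq\lambda I$. Put $\delta=\Phi_*-\mathcal A(X)+n^{-2\gamma}$.

Bounding each block inner product by a nuclear norm and using \eqref{eq:lln}, we get $\mathcal A(X)\le\Phi(L)+\ep$. By Lemma \ref{le:Phi}, $\delta\ge n^{-2\gamma}/2$ and $\|L-\bar\mu I\|_F^2\lesssim\delta$.

Let $H^\sharp=\bar\mu Z+\hat\bG\alpha$ and $X^\sharp=F(H^\sharp)$. All but $\ep n$ blocks of $H^\sharp$ have least singular value at least $\tau$. Also $2(\|B\|_*-\ip BU)\ge\sigma_{\min}(B)\|U-\sgn B\|_F^2$ for $U\in\Od$. Hence
\begin{align*}
\mathcal A(X)&=\frac2n\ip{H^\sharp}X-\frac{d\bar\mu^2}\lambda+\frac{\|L-\bar\mu I\|_F^2}\lambda\\
&\le\Phi_*-\tau\|X-X^\sharp\|_n^2+O(\delta),
\end{align*}
and so $\|X-X^\sharp\|_n^2\lesssim\delta$.

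Let $S=(\alpha^\circ)^\T\alpha=(\bV\alpha^\circ)^\T X/n$. By \eqref{eq:ref} and \eqref{eq:lln},
\[S=(X^\circ)^\T X^\sharp/n+O(\sqrt\delta)=\Psi(S)+O(\sqrt\delta).\]
Then \eqref{eq:Psi1} gives $\|S-I\|_F\lesssim\sqrt\delta$. Put $x=\|X-\bV\alpha^\circ\|_n$, so that $x^2=2\tr(I-S)$. By \eqref{eq:lln} and \eqref{eq:Psi2},
\[x\le\|X^\sharp-X^\circ\|_n+O(\sqrt\delta)\le\sqrt{7/8}\,x+O(\sqrt\delta).\]
Thus $\|X-X^\circ\|_n^2\lesssim\delta$. Equivalently, $\mathcal A(X)+c\|X-X^\circ\|_n^2\le\Phi_*+n^{-2\gamma}$ on $\mathcal T$. Lemma \ref{le:sf} completes the proof. \qed

\subsection{Proof of Lemma \ref{le:local}}
Let $\eta>0$ be a small constant. Implicit constants below do not depend on it. Call $\cB$ admissible if $\cB_0\subset\cB\subset\{1,\dots,n\}$ and $|\cB|\le\varrho^{3/2}n$. Let $\cJ=\cJ_\cB$ act on block $i$ by $J(H_i^\circ)+\eta$ if $i\notin\cB$, and by $1/\tau$ if $i\in\cB$. Then $\eta\preceq\cJ\preceq1/\tau$.

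\emph{Step 1: reduction to a quadratic form.} With $\Delta=X'-X$,
\[
f_\kappa(X')-f_\kappa(X)-2\ip{r(H)}\Delta=\ip\Delta{(Y-bI)\Delta}-\sum_i\beta_i,
\]
where
\[\beta_i=\tau\|\Delta_i\|_F^2-2\ip{H_i-\tau X_i}{\Delta_i}=2\phi(H_i)-2\ip{H_i}{X_i'}+\tau\|X_i'\|_F^2.\]
Since $H-\tau X$ is normal to $\cK$ at $X$, we always have $\beta_i\ge\tau\|\Delta_i\|_F^2$.

Let $\cB$ consist of $\cB_0$ and those $i$ with $\|H_i-H_i^\circ\|_F>\eta^2$ or $\|\Delta_i\|_F>\eta^3$. It is admissible by Markov's inequality. For $i\notin\cB$ take $B=(J(H_i^\circ)+\eta)^{-1}[\Delta_i]$, so that $\|B\|_F\le\eta^2$. On the segment from $H_i$ to $H_i+B$ we have $J\preceq J(H_i^\circ)+\eta$. Hence
\[
\ip{H_i+B}{X_i'}-\tfrac\tau2\|X_i'\|_F^2\le\phi(H_i+B)\le\phi(H_i)+\ip B{X_i}+\tfrac12\ip B{\Delta_i},
\]
which says that $\beta_i\ge\ip B{\Delta_i}$. Therefore $\sum_i\beta_i\ge\ip\Delta{\cJ^{-1}\Delta}$.

The matrix $X^\T\Delta$ is symmetric, and $\|X-X^\circ\|_n\le\varrho/\tau\le\eta$. By homogeneity and Lemma \ref{le:sf}, with the minimum over admissible $\cB$ taken inside $p$, it suffices to prove
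\begin{equation}\label{eq:goal}
\mathcal Q:=\mathcal A(\Delta)-b-\tfrac1n\ip\Delta{\cJ^{-1}\Delta}\le-\eta
\end{equation}
whenever $\cB$ is admissible, $\|\Delta\|_n=1$, and the skew part of $(X^\circ)^\T\Delta/n$ has Frobenius norm at most $\eta$.

\emph{Step 2: proof of \eqref{eq:goal}.} Suppose $\mathcal Q>-\eta$. Put $L=L(\Delta)$ and $E=ZL+\hat\bG\alpha(\Delta)$, so that $\|L\|_F+\|E\|_n\lesssim1$. Then $\ip\Delta{\cJ^{-1}\Delta}\lesssim n$.

For $i\notin\cB$, the kernel of $J(H_i^\circ)$ consists of those $B$ with $(X_i^\circ)^\T B$ symmetric, and there $\cJ^{-1}=1/\eta$. So the symmetric part of $(X^\circ)^\T\Delta/n$ is $O(\sqrt\eta+\sqrt{|\cB|/n})=O(\sqrt\eta)$. With \eqref{eq:ref}, this gives $\|(\alpha^\circ)^\T\alpha(\Delta)\|_F\lesssim\sqrt\eta$. Let $\alpha^\perp$ be the component of $\alpha(\Delta)$ orthogonal to $\alpha^\circ$, and let $E'=ZL+\hat\bG\alpha^\perp$. Then $\|\alpha^\perp\|_F\le1$ and $E'=E+O(\sqrt\eta)$.

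Let $\tilde J$ act on block $i$ by $J(H_i^\circ)$ times a Lipschitz cutoff of $\sigma_{\min}(H_i^\circ)$ that equals $0$ below $2\tau$ and $1$ above $4\tau$. With high probability every block row of $\hat\bG$ has operator norm $O(\sqrt{\log n})$. So $\frac1n\sum_{i\in\cB}\|E_i\|_F^2\lesssim\varrho^{3/2}\log n\to0$, and therefore $\cJ E=\tilde JE'+O(\sqrt\eta)$.

For frozen coefficients, $\hat\bG\alpha^\perp$ is independent of $H^\circ$. Completing the square, and then using \eqref{eq:lln} and Lemma \ref{le:jac}(a),(b), we get
\begin{align*}
\mathcal Q&=\tfrac1n\ip E{\cJ E}-\tfrac1\lambda\|L\|_F^2-b-\tfrac1n\ip{\Delta-\cJ E}{\cJ^{-1}(\Delta-\cJ E)}\\
&\le-\tfrac1{4\lambda}\|L_{\rm sym}\|_F^2-\tau\|\Delta-\tilde JE'\|_n^2+O(\sqrt\eta).
\end{align*}
Hence $L_{\rm sym}$ and $\Delta-\tilde JE'$ are $O(\eta^{1/4})$. The constraint on the skew part, \eqref{eq:lln} and Lemma \ref{le:jac}(c) now give
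\[
\eta\gtrsim\ip{L_{\rm skew}}{(X^\circ)^\T\Delta/n}\ge c\|L_{\rm skew}\|_F^2-O(\eta^{1/4}).
\]
So $L=O(\eta^{1/8})$. Finally, by \eqref{eq:lln} and Lemma \ref{le:jac}(a),
\[
1=\|\Delta\|_n^2=\|\tilde J[\hat\bG\alpha^\perp]\|_n^2+O(\eta^{1/8})\le\tfrac78+O(\eta^{1/8}).
\]
This is false for small $\eta$, which proves \eqref{eq:goal}. \qed

\end{document}
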